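# Approximation Guarantees for Uncertainty Sampling with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty sampling places each new observation of a Gaussian process (GP) at a maximiser of the posterior variance. Its convergence theory assumes that this non-convex maximisation can be carried out. We determine, up to the value of an exponent, how well it can be done in polynomial time for the squared-exponential kernel. Given a convex body in $\mathbb R^d$ and a budget $n$, we construct in randomised polynomial time a candidate set on which every posterior variance based on $n$ observations comes within a factor $(nd)^{O(1)}$ of its maximum. The exponent is an absolute constant, even when the variance is exponentially small. The same factor is attainable for the $n$-point design of least worst-case variance. A polynomial loss is necessary: polynomially many membership queries cannot beat $(nd)^{1-o(1)}$ for either problem, and under Gap-ETH the maximum cannot be found efficiently within $(nd)^{o(1)}$ even on a cube. Finally, we attain a factor $1+\epsilon$ with $(2d/\epsilon)^{O(d)}n^{O(1)}$ candidates.

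## 1 Introduction

Uncertainty sampling queries an unknown function where the current model is least certain. For Gaussian processes this means maximising the posterior variance, a rule known as $P$-greedy in approximation theory and as pivoted Cholesky in numerical linear algebra. The maximum is also of interest in itself. For noise-free data, it is the squared worst-case interpolation error over the unit ball of the reproducing kernel Hilbert space.

In practice, the maximisation is performed by local search or over a finite candidate set. It is difficult to justify either for the squared-exponential kernel. The variance can be exponentially small in the number $n$ of observations, so that only relative guarantees are informative. Fine grids have size exponential in the dimension $d$, and uniformly random candidates can lose a factor exponential in $n$ (Section 7). To our knowledge, it has remained open whether a polynomial-time method can avoid such a loss on general convex domains.

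In this work, we show that the best approximation ratio attainable in polynomial time is polynomial in $n$ and $d$. Our contributions are the following.

- For any convex body and any lengthscales, we construct in polynomial time one candidate set that has ratio $(nd)^{O(1)}$ for all designs of size $n$ and all noise levels (Theorem 7).
- We deduce a polynomial-time approximation for minimax design, and a convergence bound for uncertainty sampling that needs no optimisation oracle (Corollary 8).
- We obtain ratio $1+\epsilon$ at a cost whose exponent in $n$ is independent of the dimension (Theorem 9).
- We prove that a polynomial ratio is necessary, unconditionally for bodies given by an oracle and under Gap-ETH for cubes (Theorems 11 and 12).

Section 2 gives background and Section 3 states the problems. Sections 4 and 5 bound the maximum variance from below and from above. Section 6 combines the bounds into an algorithm, and Section 7 contains the hardness results.

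### 1.1 Related Works

The $P$-greedy rule is due to De Marchi et al. (2005). Santin and Haasdonk (2017) derived its rates from the theory of greedy reduced bases (DeVore et al., 2013), in which an exact or approximate maximiser is taken as given. Belhadji et al. (2020) point to the non-convex step as a drawback of greedy designs. Epperly and Moreno (2023) need the same maximum in their fastest sampler and list this as a limitation. Karvonen et al. (2021) construct good designs directly, on intervals and their products.

Patanè et al. (2021) bound the posterior variance by splitting the domain into boxes and replacing the kernel on each box by tractable lower and upper bounding functions. Their guarantee is additive, with worst-case cost exponential in $d$. We also use boxes and bounding functions, but ours are polynomials of high degree, and we need only polynomially many boxes.

Closest to our result is that of Cohen et al. (2020). For holomorphic maps on a cube, they combine polynomial approximation with inverse inequalities to obtain random training sets of size polynomial in the inverse accuracy. We use the same combination. Our size bound is polynomial in $n$, which can be exponentially smaller, and it requires no product structure. Norming sets for polynomials have been studied by Calvi and Levenberg (2008) and, on convex bodies, by Dai and Prymak (2024), with constants depending on the dimension. Our extrapolation along rays is in the manner of Brudnyi and Ganzburg (1973). Our lower bounds combine clustered interpolation nodes (de Boor and Ron, 1990) with the hidden-vertex argument for the diameter of a convex body (Brieden et al., 2001).

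## 2 Posterior Variance of Gaussian Processes

A linear change of variables absorbs the lengthscales, so we take $\kappa(x,y)=e^{-|x-y|^2/2}$. Its reproducing kernel Hilbert space $\mathcal H$ has the orthonormal basis
$$\psi_\alpha(x)=x^\alpha e^{-|x|^2/2}/\sqrt{\alpha!},\qquad \alpha\in\mathbb N^d .$$
By Cauchy–Schwarz in this basis, every $f\in\mathcal H$ extends to an entire function with
$$|f(z)|\le \|f\|\,e^{|\operatorname{Im}z|^2},\qquad z\in\mathbb C^d. \tag{1}$$

Write $\varphi(x)=\kappa(x,\cdot)$. After at most $n$ observations, with or without Gaussian noise, the posterior variance has the form
$$v(x)=\langle\varphi(x),A\varphi(x)\rangle,\qquad 0\preceq A\preceq I,\quad \operatorname{rank}(I-A)\le n .$$
We denote the class of all such functions by $\mathcal V_n$. It has two properties that we use repeatedly.

First, if $v(x^*)>0$, then $f=A\varphi(x^*)/\sqrt{v(x^*)}$ satisfies
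$$\|f\|\le1,\qquad f(x^*)^2=v(x^*),\qquad f^2\le v\ \text{ everywhere}. \tag{2}$$

Second, for a probability measure $\mu$, the operator $\Sigma_\mu=\mathbb E_\mu[\varphi\otimes\varphi]$ has trace one. Let $\lambda_1\ge\lambda_2\ge\dots$ be its eigenvalues and put $\eta_n(\mu)=\sum_{j>n}\lambda_j$. If $\hat\mu$ is the empirical measure of $N$ independent samples, then
$$\mathbb E_\mu v\ge\eta_n(\mu)\quad(v\in\mathcal V_n),\qquad \mathbb E\sup_{v\in\mathcal V_n}|\mathbb E_{\hat\mu}v-\mathbb E_\mu v|^2\le n/N. \tag{3}$$
Both follow from $\mathbb E_\mu v=1-\operatorname{tr}((I-A)\Sigma_\mu)$. For the second, use $\|I-A\|_{\rm HS}^2\le n$ and $\mathbb E\|\Sigma_{\hat\mu}-\Sigma_\mu\|_{\rm HS}^2\le1/N$.

**Convex geometry.** Throughout, $C$ and $O(\cdot)$ refer to absolute constants unless stated otherwise. We rely on three published facts.

- **(G1)** A log-concave density on $\mathbb R^\ell$ with covariance $V$ is bounded by $C^\ell(\det V)^{-1/2}$. This is the slicing theorem (Klartag and Lehec, 2025).
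- **(G2)** Let $B\subset\mathbb R^m$ be a convex body and $P$ an orthogonal projection of rank $\ell$. The image under $P$ of the uniform measure on $B$ has density at most $\binom m\ell/\operatorname{vol}_\ell(PB)$ (Rogers and Shephard, 1958).
- **(G3)** Marginals and conditionals of log-concave densities are log-concave. A log-concave density $g$ on $\mathbb R$ has differential entropy at most $1-\log\sup g$ (see Bobkov and Madiman, 2011).

## 3 Problem Formulation

The domain is a convex body $K\subset\mathbb R^d$, given by a membership oracle and a number $R\ge2$ with $B(0,1/R)\subseteq K\subseteq B(0,R)$. We assume $n\ge2$ and write $v^*=\max_Kv$. For our algorithms, polynomial time means $\operatorname{poly}(n,d,\log R)$ oracle calls, kernel evaluations and arithmetic operations.

**Problem 1 (Maximum Variance).** Given $n$ design points and a noise level, find $x\in K$ with $v(x)\ge v^*/\gamma$.

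**Problem 2 (Minimax Design).** Let $\mathrm{OPT}_n$ be the infimum of $v^*$ over noise-free designs of $n$ points in $K$. Find such a design with $v^*\le\gamma\,\mathrm{OPT}_n$.

We call $\gamma$ the *ratio*. Both problems will be reduced to the construction of the following object.

**Definition (Candidate Set).** A finite set $S\subset K$ is an *$(n,\gamma)$-candidate set* if $v^*\le\gamma\max_Sv$ for every $v\in\mathcal V_n$.

### 3.1 Outline of the Approach

We first compute coordinates adapted to $K$, together with a number $T$ that measures how small a variance in $\mathcal V_n$ can be. If $T$ is bounded, every such variance has an inverse-polynomial average under one of a few explicit measures, and sampling suffices.

If $T$ is large, then $K$ is thin in most directions and meets only polynomially many boxes of a suitable grid. On each box, the functions in (2) are extremely close to polynomials whose degree is high only in the first few coordinates. We then construct a distribution under which the average absolute value of any such polynomial is within a polynomial factor of its maximum.

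## 4 Bounding the Maximum Variance from Below

### 4.1 Adapted Coordinates

Let $r$ be a power of two with $2^r\ge\max(2n,d)$. Except in Theorem 9 we take the least one, so that $e^{O(r)}=(nd)^{O(1)}$. Put
$$d_i=\min\big(d,\ r\,2^{2^i-1}\big),\qquad i=0,\dots,q,$$
where $q$ is the first index with $d_q=d$. The first $d_0$ coordinates form the *head*. For $i\ge1$, the coordinates in $(d_{i-1},d_i]$ form *tail block* $i$.

For $i=q,q-1,\dots,0$ in turn, let $\mu_i$ be the uniform measure on the projection of $K$ to the first $d_i$ coordinates. Compute $V_i$ with $\operatorname{Cov}\mu_i\preceq V_i\preceq4\operatorname{Cov}\mu_i$. Then rotate these $d_i$ coordinates so that $V_i$ is diagonal with non-increasing entries.

For $i\ge1$, let $\sigma_i^2$ be the $d_{i-1}$-th largest eigenvalue of $V_i$. Under $\mu_i$, each coordinate of tail block $i$ has variance at most $\sigma_i^2$, and the first $d_{i-1}$ coordinates have covariance at least $\sigma_i^2I/4$. Subsequent rotations preserve both statements.

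For the head, let $s_1^2\ge\dots\ge s_{d_0}^2$ be the eigenvalues of $V_0$, and set
$$\rho_j=\min(1,s_j),\qquad u_j=1+\log(1/\rho_j).$$

Let $T$ be the largest positive integer for which
$$\text{(a)}\ \prod_{j\le d_0}\max(1,T/u_j)\le4^r,\qquad \text{(b)}\ \sigma_i\le e^{-2^iT}\ \ (1\le i\le q),\qquad \text{(c)}\ \prod_{j\le d_0}\max(1,s_j)\le C_1^r$$
all hold, and let $T=0$ if there is none. The constant $C_1$ is fixed in the proof of Proposition 2. Condition (a) ensures that $T$ is finite.

### 4.2 Eigenvalue Bounds

The following lemma, proved in Appendix A, turns a large set of monomials into a lower bound on $\eta_n$.

**Lemma 1.** *Let $X\sim\mu$ and $Y=LX$, where $L:\mathbb R^d\to\mathbb R^\ell$ is linear with $\|L\|\le1$.*

*(i) We have $\eta_n(\mu)\ge\eta_n(\operatorname{law}Y)$.*

*(ii) Suppose that $Y$ has a log-concave density and that $\frac14\operatorname{diag}(\varrho_j^2)\preceq\operatorname{Cov}Y\preceq\operatorname{diag}(\varrho_j^2)$, with $0<\varrho_j\le1$. Let $\Lambda\subset\mathbb N^\ell$ be a finite set of at least $2n$ multi-indices whose mean $\bar\alpha$ has non-increasing entries. Then*
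$$\log\frac1{\eta_n(\mu)}\le C\Big(\sum_j\varrho_j^2+\sum_j\bar\alpha_j\big(1+\log\tfrac1{\varrho_j}\big)+\max_{\alpha\in\Lambda}\log\alpha!\Big).$$

A *lift* of $\mu_i$ is any probability measure on $K$ that projects to $\mu_i$.

**Proposition 2.** *There is an index $i$ such that every lift $\tilde\mu_i$ satisfies $\eta_n(\tilde\mu_i)\ge e^{-C_2r(T+1)}$, where $C_2$ is an absolute constant. In particular,*
$$v^*\ge e^{-C_2r(T+1)}\qquad\text{for all }v\in\mathcal V_n .$$
*If (c) fails, then $\eta_n(\tilde\mu_0)\ge1-2^{-r}$.*

**Proof.** One of the three conditions fails at $T'=T+1$.

*Case 1: (a) fails.* Let $L$ project to the head and multiply coordinate $j$ by $\rho_j/s_j$. Put $a_j=\lfloor\sqrt{T'/u_j}\rfloor$, which is non-increasing in $j$, and $\Lambda=\prod_j\{0,\dots,a_j\}$. Then
$$|\Lambda|\ge\prod_j\max\big(1,\sqrt{T'/u_j}\big)>2^r\ge2n .$$
Both $a_ju_j$ and $\log a_j!$ are at most $a_j^2u_j\le T'$. Lemma 1(ii) with $\varrho_j=\rho_j$ gives $\log(1/\eta_n(\tilde\mu_0))=O(rT')$.

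*Case 2: (b) fails at $i$.* Put $\ell=d_{i-1}=r2^{2^{i-1}-1}$. Since $\ell<d\le2^r$, we have $2^{i-1}\le r$, so $D=r/2^{i-1}$ is an integer. Let
$$\Lambda=\{\alpha\in\{0,1\}^\ell:|\alpha|\le D\}.$$
Its mean has equal entries. Split the coordinates into $D$ equal groups and choose at most one from each. This shows that
$$|\Lambda|\ge(\ell/D+1)^D\ge2^{2^{i-1}D}=2^r .$$

Put $\varrho=\min(\sigma_i/2,\sqrt{r/\ell})$, so that $\varrho\ge\frac12e^{-2^iT'}$. Under $\mu_i$, the first $\ell$ coordinates have covariance at least $\varrho^2I$. A contraction $L$ therefore gives $\operatorname{Cov}Y=\varrho^2I$. Lemma 1(ii) yields
$$\log(1/\eta_n(\tilde\mu_i))=O(r+D\,2^iT')=O(rT').$$

*Case 3: (c) fails.* Let $Y$ consist of the head coordinates with $s_j>1$, under $\mu_0$. By (G1), its density is at most $(C/C_1)^r$. For an independent copy $Y'$, the eigenvalues associated with $Y$ satisfy
$$\sum_j\lambda_j^2=\mathbb E\,e^{-|Y-Y'|^2}\le(C\sqrt\pi/C_1)^r .$$
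Fix $C_1$ so that this is at most $8^{-r}$. Then $\sum_{j\le n}\lambda_j\le\sqrt{n8^{-r}}\le2^{-r}$, and Lemma 1(i) applies.

The bound on $v^*$ follows from (3). ∎

## 5 Bounding the Maximum Variance from Above

In this section we assume that $T\ge8$, or that $T\ge1$ and $q=0$. We assign a side length $h_j$ and an integer weight $w_j$ to each coordinate:
$$(h_j,w_j)=\begin{cases}\big(\sqrt{\rho_j},\ \min(\lceil u_j\rceil,T)\big)&\text{in the head},\\[2pt] \big(\sqrt{\sigma_i},\ 2^{i-1}T\big)&\text{in tail block }i.\end{cases}$$
The weights are non-decreasing, and (a) gives
$$\prod_{j\le d_0}T/w_j\le4^r. \tag{4}$$

The *weighted degree* of $x^\alpha$ is $\sum_jw_j\alpha_j$. We put $\Delta=C_3rT$, where $C_3=\lceil2C_2\rceil+20$. None of the constants below depends on $T$.

### 5.1 Covering the Domain by Boxes

Consider the grid with side lengths $h_j$, shifted uniformly at random. A cell is *near* $K$ if its dilation by $1+1/(2d)$ about its centre meets $K$.

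**Proposition 3.** *The expected number of cells near $K$ is $e^{O(r)}$.*

**Proof.** Let $P_J$ denote projection to a set $J$ of coordinates. The expected number of cells meeting a compact convex set $B$ is
$$\frac{\operatorname{vol}(B+\text{cell})}{\operatorname{vol}(\text{cell})}=\sum_J\frac{\operatorname{vol}_{|J|}(P_JB)}{\prod_{j\in J}h_j},$$
as one sees by adding the edges of the cell to $B$ one at a time.

We apply this formula to the projections of $K$ to the head and to each tail block. The number of cells meeting $K$ is at most the product of the resulting counts, which are independent. The dilation multiplies the bound by at most $(1+1/(2d))^d\le2$.

A random vector with coordinate variances at most $t_j^2$ has entropy at most $\sum_j\log(5t_j)$. For $J$ in the head, (G2) applied to $\mu_0$ therefore gives
$$\operatorname{vol}(P_JK)\le\binom{d_0}{|J|}\prod_{j\in J}5s_j .$$
By (c), the head contributes at most $2^r\prod_j(1+5s_j/h_j)\le(12C_1)^r$.

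The same argument with $\mu_i$ bounds the contribution of tail block $i$ by
$$\sum_l\binom{d_i}{l}^2(5\sqrt{\sigma_i})^l\le\big(1+\sqrt5\,\sigma_i^{1/4}\big)^{2d_i}\le\exp\big(5r(2/e^2)^{2^i}\big),$$
where we used (b) and $T\ge8$. The product over $i\ge1$ is at most $e^r$. ∎

### 5.2 Polynomial Bounding Functions

For a cell $Q$, we write $2Q$ for its dilation by two about its centre.

**Proposition 4.** *For every cell $Q$ and every $f$ with $\|f\|\le1$, there is a polynomial $p$ of weighted degree at most $\Delta$ such that*
$$p-\xi\le f\le p+\xi\quad\text{on }2Q,\qquad \xi=2e^{8r-\Delta/2}.$$

**Proof.** In the head, $h_j^2e^{w_j}\le e^2$. By (b), the sum of $h_j^2e^{w_j}$ over tail block $i$ is at most $r(2e^{-4})^{2^i}$. Hence $\sum_jh_j^2e^{w_j}\le8r$.

Let $c$ be the centre of $Q$, fix $x\in2Q$, and consider the entire function
$$g(\zeta)=f\big((c_j+\zeta^{w_j}(x_j-c_j))_{j\le d}\big).$$
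By (1), $|g|\le e^{8r}$ on $|\zeta|=\sqrt e$. Its $l$th Taylor coefficient therefore has modulus at most $e^{8r-l/2}$. This coefficient is a polynomial in $x$ of weighted degree at most $l$.

Let $p$ be the sum of the coefficients with $l\le\Delta$. Since $f(x)=g(1)$, the error is at most $\sum_{l>\Delta}e^{8r-l/2}\le\xi$. ∎

### 5.3 Sampling within a Box

To *fix* a group of coordinates in a compact convex set $W$ means to draw $Y$ uniformly from the projection of $W$ to that group, and to pass to the slice $W(Y)$ lying over $Y$. If the projection is degenerate, uniformity is understood within its affine hull. For $0<\theta<1$, put
$$\chi(\theta)=(1+\sqrt{1-\theta})^2/\theta\le4/\theta .$$

**Lemma 5.** *Suppose that the group has at most $b$ coordinates, and that the polynomial $p$ has degree at most $D$ on every segment in $W$. Then*
$$\max_W|p|\le\chi(\theta)^D(1-\theta)^{-b}\ \mathbb E\max_{W(Y)}|p| .$$

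**Proof.** We may assume that $D$ is an integer. Let $x^*$ be a maximiser, let $y^*$ be its projection, and put $F(y)=\max_{W(y)}|p|$.

For any $z\in W(Y)$, interpolate $t\mapsto p(tx^*+(1-t)z)$ at the $D+1$ Chebyshev extreme points $t_l$ of $[0,\theta]$, and evaluate at $t=1$. The absolute values $\omega_l$ of the Lagrange weights sum to the value of the $D$th Chebyshev polynomial at $2/\theta-1$, which is at most $\chi(\theta)^D$. We obtain
$$|p(x^*)|\le\sum_l\omega_l\,F\big(t_ly^*+(1-t_l)Y\big).$$
Each argument of $F$ is uniform on a homothetic copy of the projection. The copy lies inside the projection and has ratio at least $1-\theta$. Taking expectations proves the lemma. ∎

Given a compact convex set $B$, we draw a point $X$ as follows.

1. Starting from $B$, fix the head coordinates in the groups $[2^l,2^{l+1})\cap[1,d_0]$, for $l=0,1,\dots$. Call the resulting slice $W_1$, and pick $Z_0\in W_1$.
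2. For $i=1,\dots,q$, fix tail block $i$ in $W_i$ to obtain $W_{i+1}$, and pick $Z_i\in W_{i+1}$.
3. Draw independent uniform $\tau_1,\dots,\tau_q\in[0,1]$, and return
$$X=Z_0+\sum_{i=1}^q\tau_1\cdots\tau_i\,(Z_i-Z_{i-1}).$$

The points $Z_i$ may be picked by any measurable rule. The output is a convex combination of them, so it lies in $B$.

Applying Lemma 5 directly to each tail block would cost $e^{O(r)}$ per block. Step 3 allows us to separate homogeneous components, so that all blocks share one degree budget.

**Proposition 6.** *Every polynomial $p$ of weighted degree at most $\Delta$ satisfies*
$$\max_B|p|\le e^{O(r)}\,\mathbb E|p(X)| .$$

**Proof.** *The head.* Consider the group starting at $b=2^l$. The earlier coordinates are already fixed, so $p$ has degree at most $D=\Delta/w_b$ on the current slice. Note that $D\ge2b$.

Take $1-\theta=(b/D)^2$ in Lemma 5. Then $\chi(\theta)=\frac{1+b/D}{1-b/D}\le e^{3b/D}$, and the loss is at most
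$$e^{3b}\,(C_3r/b)^{2b}\,(T/w_b)^{2b}.$$
The first two factors multiply to $e^{O(r)}$ over the powers of two $b\le d_0\le r$. There are at least $b/2$ indices $j\in(b/2,b]$, and each has $T/w_j\ge T/w_b\ge1$. By (4), the third factors multiply to at most $4^{4r}$. Thus
$$\max_B|p|\le e^{O(r)}\,\mathbb E\max_{W_1}|p|. \tag{5}$$

*The tail.* Put $\theta_i=4^{-2^i}$ and $g_i=Z_i-Z_{i-1}$. Condition on everything chosen before tail block $i$ is fixed. We claim that every polynomial $P$ satisfies
$$\max_{W_i}|P|\le\prod_{l\ge i}(1-\theta_l)^{-d_l}\cdot\mathbb E\sum_a|c_a|\prod_{l\ge i}\chi(\theta_l)^{a_l+\dots+a_q}, \tag{6}$$
where the random coefficients $c_a$ are defined by $P(Z_{i-1}+\sum_{l\ge i}t_lg_l)=\sum_ac_at^a$.

We use backward induction. For $i=q+1$ the claim is trivial, because $W_{q+1}=\{Z_q\}$.

For $i\le q$, write $P(x)=\sum_DP_D(x-Z_{i-1})$, with $P_D$ homogeneous of degree $D$. Apply Lemma 5 with $\theta_i$ to each summand, followed by the induction hypothesis. The coefficients that arise from the $D$th summand are those of
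$$P_D\Big(g_i+\sum_{l>i}t_lg_l\Big)=\sum_{|a|=D}c_a\prod_{l>i}t_l^{a_l}.$$
No two terms on the right merge, since $D$ and $(a_l)_{l>i}$ determine $a_i$. The factor $\chi(\theta_i)^D$ from Lemma 5 equals $\chi(\theta_i)^{a_i+\dots+a_q}$. Summing over $D$ proves (6).

Now take $i=1$ and $P=p$. The prefactor in (6) is at most $\exp(2r\sum_{l\ge1}2^{-2^l})\le e^r$.

The vector $g_l$ vanishes on all coordinates before tail block $l$. Since the weights are non-decreasing, $c_a\ne0$ implies
$$\sum_l2^{l-1}a_l\le\Delta/T=C_3r. \tag{7}$$
Moreover, $\chi(\theta_l)\le8^{2^l}$. Consequently
$$\prod_l\chi(\theta_l)^{a_l+\dots+a_q}\le8^{\sum_l2^{l+1}a_l}\le8^{4C_3r},$$
and so
$$\max_{W_1}|p|\le e^{O(r)}\,\mathbb E\sum_a|c_a|. \tag{8}$$

*The coefficients.* For a univariate polynomial $P$ of degree $D$, the absolute values of the coefficients sum to at most $24^D\int_0^1|P|$. To see this, expand $P$ in shifted Legendre polynomials. The $j$th coefficient of the expansion is at most $(2j+1)\int_0^1|P|$ in absolute value, and the $j$th basis polynomial has absolute coefficient sum at most $6^j$.

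The substitution $t_l=\tau_1\cdots\tau_l$ maps distinct monomials to distinct monomials. By (7), the resulting degree in $\tau_l$ is at most $C_3r/2^{l-1}$. Applying the univariate bound one variable at a time gives
$$\sum_a|c_a|\le24^{2C_3r}\,\mathbb E_\tau|p(X)| .$$
Together with (5) and (8), this proves the proposition. ∎

## 6 Candidate-Set Algorithm

Suppose that we have a list of $e^{O(r)}$ cells near $K$ that cover $K$. Let $\nu$ be the law obtained by choosing a listed cell $Q$ uniformly and running the sampler of Section 5.3 on $B=K\cap2Q$.

For $\|f\|\le1$, Propositions 4 and 6 give $\max_B|f|\le e^{O(r)}(\mathbb E|f(X)|+\xi)$. Squaring, and paying for the choice of the cell, we obtain
$$\max_Kf^2\le M\big(\mathbb E_\nu f^2+\lambda\|f\|^2\big)\quad\text{for all }f\in\mathcal H,\qquad M=e^{C_4r},\quad\lambda=e^{-\Delta}. \tag{9}$$
Here $C_4$ is an absolute constant. We can therefore fix an absolute integer $T_0\ge8$ such that $e^{20rT_0}\ge4M$. Put $\eta=e^{-C_2rT_0}$.

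**Algorithm 1 (Construction of a candidate set).**

1. Compute the adapted coordinates and $T$.
2. If $T<T_0$, return $\lceil100n/\eta^2\rceil$ samples from a lift of each $\mu_i$.
3. Otherwise, shift the grid at random. List cells by branching on one coordinate at a time and pruning boxes that miss $K$. Abort if, at any depth, the number of boxes exceeds twenty times the bound in Proposition 3.
4. Return $\lceil100M^2\rceil$ independent samples from $\nu$.

**Theorem 7.** *There is an absolute constant $C$ such that Algorithm 1 runs in polynomial time and, with probability at least $2/3$, returns an $(n,(nd)^C)$-candidate set of size at most $(nd)^C$. In particular, Problem 1 can be solved with ratio $(nd)^C$ in randomised polynomial time.*

**Proof.** We analyse the algorithm with exact sampling. Section 6.2 gives a polynomial-time implementation that adds at most $0.1$ to the failure probability.

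Suppose first that $T<T_0$. By Proposition 2, some lift has $\eta_n(\tilde\mu_i)\ge\eta$. By (3) and Markov's inequality, with probability at least $0.96$ every $v\in\mathcal V_n$ has average at least $\eta/2$ on the samples from this lift. Since $v^*\le1$, the ratio is at most $2/\eta=e^{O(r)}$.

Suppose now that $T\ge T_0$. Step 3 aborts with probability at most $0.05$. Otherwise (9) holds. Put $U=(\Sigma_\nu+\lambda I)^{-1/2}$. Inequality (9) states that $\|U\varphi(x)\|^2\le M$ on $K$. For the empirical measure $\hat\nu$ of the output $S$, it follows that
$$\mathbb E\,\|U(\Sigma_{\hat\nu}-\Sigma_\nu)U\|_{\rm HS}^2\le\frac{M^2}{100M^2}=0.01 .$$
With probability at least $0.96$ this norm is at most $1/2$, and then $\Sigma_\nu+\lambda I\preceq2(\Sigma_{\hat\nu}+\lambda I)$.

On this event, take any $v\in\mathcal V_n$ and apply (9) to the function (2) at a maximiser of $v$. This gives
$$v^*\le2M\big(\max_Sv+\lambda\big).$$
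By Proposition 2,
$$v^*\ge e^{-2C_2rT}\ge e^{20rT}\lambda\ge4M\lambda .$$
Hence $v^*\le4M\max_Sv$. ∎

Taking the union of $O(\log(1/\delta))$ independent outputs reduces the failure probability to $\delta$. The guarantee holds for all $v\in\mathcal V_n$ at once, so it also covers designs chosen after seeing $S$.

**Corollary 8.** *Problem 2 can be solved with ratio $(nd)^{O(1)}$ in randomised polynomial time. Moreover, on the event of Theorem 7, noise-free uncertainty sampling restricted to $S$ satisfies, after $t$ steps with $2\le t\le n$,*
$$v^*\le2(nd)^C\min_{1\le l<t}\mathrm{OPT}_l^{\,1-l/t}.$$

**Proof.** For a noise-free design, $v(x)$ is the squared distance from $\varphi(x)$ to the span of the features of the design points.

Given finitely many vectors, Deshpande and Rademacher (2010) select $n$ of them in polynomial time so that the sum of squared distances to their span is at most $n+1$ times that for the best $n$-dimensional subspace. Applied to $\varphi(S)$, this gives $\max_Sv\le(n+1)|S|\,\mathrm{OPT}_n$.

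For a compact subset of the unit ball of a Hilbert space, with Kolmogorov widths $\delta_l$, the greedy algorithm has error at most $\sqrt2\min_{1\le l<t}\delta_l^{1-l/t}$ after $t$ steps (DeVore et al., 2013, Corollary 3.3). For $\varphi(S)$ we have $\delta_l^2\le\mathrm{OPT}_l$.

Theorem 7 transfers both bounds from $S$ to $K$. ∎

Apart from the factor $(nd)^C$, the second bound is the one that DeVore et al. (2013) give for exact maximisation over $K$.

### 6.1 Refinement to Arbitrary Accuracy

Replacing the sampler by nested grids removes the loss in the ratio, at a cost that is exponential only in the dimension.

**Theorem 9.** *For $0<\epsilon<1$, an $(n,1+\epsilon)$-candidate set of size $(2d/\epsilon)^{O(d)}n^{O(1)}$ can be computed, with probability at least $2/3$, in time $(2d/\epsilon)^{O(d)}\operatorname{poly}(n,\log R)$.*

**Proof.** Let $r$ be the least power of two with $r\ge d$ and $2^r\ge\max(2n,16/\epsilon)$. Then $q=0$ and $e^{O(r)}=2^{O(d)}(n/\epsilon)^{O(1)}$.

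If (c) fails, then $\eta_n(\mu_0)\ge1-\epsilon/16$. By (3), $O(n/\epsilon^2)$ uniform samples suffice.

Otherwise $T\ge1$, and we list the cells as before. In each set $K\cap2Q$ we treat the coordinates $j=1,\dots,d$ in order. We divide the projection of the current slice to coordinate $j$ into
$$G_j=\lceil128\,d\,(\Delta/w_j)^2/\epsilon\rceil$$
equal intervals, and recurse on the slices over their midpoints. Let $S$ be the set of points obtained.

Let $p$ have weighted degree at most $\Delta$. Join a maximiser of $|p|$ on the current slice to a point of the slice lying over the farther endpoint of the projection. This segment passes over a midpoint within a fraction $2/G_j$ of its length. Markov's polynomial inequality bounds the derivative of a polynomial of degree $D$ on $[0,1]$ by $2D^2$ times its maximum modulus. Hence $|p|$ drops by a relative amount at most $4(\Delta/w_j)^2/G_j\le\epsilon/(32d)$. Over all coordinates, the relative loss is at most $\epsilon/32$. It stays below $\epsilon/16$ if the endpoints are known only to within a small fraction of the spacing.

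By Proposition 2 and the choice of $C_3$, we have $\xi\le2^{-r}\sqrt{v^*}\le\epsilon\sqrt{v^*}/16$. Apply Proposition 4 to the function (2), in a cell containing a maximiser of $v$. We obtain
$$\max_S\sqrt v\ge(1-3\epsilon/16)\sqrt{v^*},$$
which gives ratio at most $1+\epsilon$.

Finally, (4) gives $\prod_jG_j\le(Cdr^2/\epsilon)^d16^r$, and $r^d\le d^de^r$. This proves the size bound. The running time follows from Section 6.2. ∎

### 6.2 Time Complexity

We use two standard facts about a convex body given by a weak membership oracle, an inner ball and an outer ball. A Lipschitz convex function can be minimised over it to error $\delta$ with polylogarithmic dependence on $1/\delta$ and on the Lipschitz constant (Grötschel et al., 1988). One can also sample from it within total variation $\delta$, and estimate its covariance within a fixed factor, with polynomial dependence on $1/\delta$ (Dyer et al., 1991; Kannan et al., 1997). The costs are polynomial in the dimension and in the logarithm of the ratio of the radii.

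**Cost of branching.** Each projection of $K$ contains a ball of radius $1/R$, so $h_{\min}=\min_jh_j\ge(Rd)^{-O(1)}$. We test a box by minimising its weighted $\ell_\infty$ distance function over $K$. We retain every box that meets $K$, and retain a box only when we have found a point of $K$ in its $(1+1/(2d))$-dilation.

Distinct retained boxes at a given depth extend to distinct cells near $K$. Proposition 3 thus bounds their number, as well as the number of grid intervals to be tried along each axis. Moving the point found towards the origin by a fraction $h_{\min}/(8R)$ gives a ball of radius $h_{\min}/(8R^2)$ inside $K\cap2Q$.

**Cost of sampling.** Suppose that the current slice $W$ contains a known ball of radius $\varrho$ about $z$, in its free coordinates. The gauge of $W$ about $z$ can be evaluated by bisection. Its minimum over a fibre is the gauge of the projection, which provides a weak membership oracle for the projection.

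A uniform point $Y$ of the projection has gauge at most $1-\delta$ with probability at least $1-d\delta$. In that case the minimisation finds a point over $Y$ with gauge at most $1-\delta/2$. This point is the centre of a ball of radius $\delta\varrho/2$ in $W(Y)$. It supplies the next inner ball, the points $Z_i$, and the lifts of $\mu_i$. The midpoints in Theorem 9 are handled in the same way, with $\delta$ of order $1/G_j$.

Slices are nested at most $d$ times, so the logarithms of all radii remain polynomial. For Algorithm 1, a sufficiently small $\delta=(nd)^{-O(1)}$ allows the whole computation to be coupled with the exact one, with failure probability at most $0.1$.

## 7 Hardness Results

Our hard instances use designs clustered near the origin. The following lemma is proved in Appendix A.

**Lemma 10.** *Let $b_1,\dots,b_d$ be an orthogonal basis with $|b_j|\le1$, and take coordinates along the corresponding unit vectors. Let $\Lambda\subset\mathbb N^d$ be downward closed, with $|\Lambda|=n$. The noise-free design $\{\delta\sum_j\alpha_jb_j:\alpha\in\Lambda\}$ satisfies*
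$$\Big|v(x)-e^{-|x|^2}\sum_{\alpha\notin\Lambda}\frac{x^{2\alpha}}{\alpha!}\Big|\le\delta\,2^{\operatorname{poly}(n,d)}\qquad\text{for all }x .$$

The lemma already shows why uniform candidates fail. Let $K$ be a thin cone with apex $(1,0,\dots,0)$ and base at the origin, and cluster $n$ points along its axis. As the cone and the cluster shrink, $v$ tends to $e^{-x_1^2}\sum_{l\ge n}x_1^{2l}/l!$. On $x_1\le1/2$ this is at most $e\,4^{-n}$ times its value at the apex. The rest of the cone has relative volume $2^{-d}$.

Now fix $k\ge1$ and a subspace $F$ spanned by some of the $b_j$, with orthogonal projection $P_F$. Let $\Lambda$ consist of all $\alpha$ with $|\alpha|\le k$, except those of degree exactly $k$ supported on the coordinates of $F$. The sum in Lemma 10 is then
$$|P_Fx|^{2k}/k!+\sum_{l>k}|x|^{2l}/l! .$$
Taking $\rho=\frac12d^{-k-1}$ and a suitable $\delta=2^{-\operatorname{poly}(n,d)}$, we obtain a design inside $B(0,\rho)$ with
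$$\big|\,k!\,\rho^{-2k}v(\rho y)-|P_Fy|^{2k}\big|\le1\qquad\text{for }|y|\le\sqrt d. \tag{10}$$

### 7.1 Bodies Given by an Oracle

**Theorem 11.** *Fix $k\ge2$ and a randomised algorithm for Problem 1 or Problem 2 that makes $\operatorname{poly}(n,d,\log R)$ membership queries. For all large $d$, there is an instance with $n=\Theta_k(d^{k-1})$ on which, with probability $1-o(1)$, the algorithm fails to attain ratio*
$$\tfrac19\,(d/\log^2d)^k=(nd)^{1-o(1)} .$$

**Proof.** Put $\Gamma=\sqrt d/\log d$ and $R=1/\rho$. Let $u$ be a uniform unit vector, and let $K_u$ be the convex hull of $B(0,\rho)$ and the point $\rho\Gamma u$.

A point $x\in K_u\setminus B(0,\rho)$ satisfies $\langle x/|x|,u\rangle\ge1/\Gamma$. For fixed $x$, this has probability at most $e^{-d/(2\Gamma^2)}=e^{-(\log^2d)/2}$. Count output points as queries. With probability $1-o(1)$, the run on $K_u$ then coincides with the run on $B(0,\rho)$, which is independent of $u$.

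For Problem 1, use (10) with $F=\mathbb R^d$, so that $n=\binom{d+k-1}{k-1}$. The normalised variance $k!\rho^{-2k}v$ is at most $2$ on the ball and at least $\Gamma^{2k}-1$ at $\rho\Gamma u$.

For Problem 2, let $n$ be the size of the design for $F=u^\perp$, which is again $\Theta_k(d^{k-1})$. By (10), $\mathrm{OPT}_n\le2\rho^{2k}/k!$ on $K_u$.

Consider any $n$-point design independent of $u$. The component of $\varphi(x)$ of degree $k$ can be identified with $e^{-|x|^2/2}x^{\otimes k}/\sqrt{k!}$. Projecting to this component gives
$$v(\rho\Gamma u)\ge e^{-\rho^2\Gamma^2}\,\frac{(\rho\Gamma)^{2k}}{k!}\,\big(1-\|\Pi u^{\otimes k}\|^2\big),$$
where $\Pi$ is an orthogonal projection of rank at most $n$ that does not depend on $u$. For an independent copy $u'$, Cauchy–Schwarz yields
$$\mathbb E\|\Pi u^{\otimes k}\|^2\le\big(n\,\mathbb E\langle u,u'\rangle^{2k}\big)^{1/2}=O_k(d^{-1/2}).$$
Hence the ratio is at least $\Gamma^{2k}/8$ with probability $1-o(1)$.

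In both cases, averaging over $u$ gives a fixed hard instance. ∎

### 7.2 Cubes

We now work in the Turing model with rational inputs. Consider 3-CNF formulas with $N$ variables, each occurring a bounded number of times. The *gap problem* is to distinguish satisfiable formulas from those in which every assignment violates a fixed positive fraction of the clauses. For suitable constants it is NP-hard (Arora et al., 1998). Gap-ETH asserts that it requires randomised time $2^{\Omega(N)}$ (Dinur, 2016; Manurangsi and Raghavendra, 2017).

**Theorem 12.** *Problem 1 on cubes is NP-hard for every constant ratio. Under Gap-ETH, no polynomial-time algorithm attains ratio $(nd)^{o(1)}$ on cubes, and no constant ratio is attainable in time $2^{o(d)}$ times a polynomial.*

**Proof.** Encode truth values by $\pm1$. For each clause $c$ with literals $l_1,l_2,l_3$, introduce variables $z_c,z_c',o_c$ and the homogeneous equations
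$$l_1+l_2+l_3+z_c+z_c'-o_c=0,\qquad o_c-\bar o=0,$$
where $\bar o$ is the mean of the $o_c$. This is a system $Gy=0$ in dimension $d=\Theta(N)$, with $\|G\|=O(1)$. Let $F=\ker G$.

A satisfying assignment extends to a sign vector in $F$, with all $o_c=1$. In that case $\max_{[-1,1]^d}|P_Fy|^2=d$.

Conversely, let $y$ be any sign vector. After a global change of sign, we may assume $\bar o\ge0$. Each violated clause then contributes at least one to $|Gy|^2$: through its first equation if $o_c=1$, and through its second otherwise. On a negative instance, every sign vector is therefore at squared distance at least $cd$ from $F$, for a constant $c\in(0,1)$. By convexity, $|P_Fy|^2\le(1-c)d$ on the whole cube.

Compute a rational orthogonal basis adapted to $F$, and use the design in (10) with $K=[-\rho,\rho]^d$. The instance has $\operatorname{poly}(n,d)$ bits, and $n\le\binom{d+k}{k}$.

Suppose that an algorithm has ratio at most $(1-c)^{-k}/4$ and returns $\rho y$. By (10), for large $d$, we have $|P_Fy|^2>(1-c)d$ exactly on the positive instances. Taking $k$ constant proves both statements about constant ratios.

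Finally, take $k=\lfloor\beta d\rfloor$, so that $n\le(2e/\beta)^{\beta d}$. For a sufficiently small constant $\beta>0$, a given polynomial running time falls below the Gap-ETH threshold. A ratio $(nd)^{o(1)}=e^{o(d)}$ is eventually smaller than $(1-c)^{-k}/4$, and would solve the gap problem. ∎

## 8 Conclusion

We have shown that the maximum posterior variance of a squared-exponential GP, and its minimax design, can be approximated within a polynomial factor in polynomial time on every convex body. For bodies given by an oracle, a polynomial factor is also necessary. The candidate set is computed once and is valid for every design of the given size.

We have not optimised the exponent in Theorem 7, and it is large. The result therefore classifies the complexity of the problem, and further work would be needed to make the algorithm practical. The best exponent, which is at least one by Theorem 11, remains to be determined.

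## Appendix A. Additional Proofs

### A.1 Proof of Lemma 1

(i) For $\omega\sim\mathcal N(0,I-L^\top L)$, we have
$$\kappa(x,x')=\mathbb E_\omega\big[e^{\mathrm i\omega\cdot x}\,\kappa(Lx,Lx')\,e^{-\mathrm i\omega\cdot x'}\big].$$
The integral operator of $\kappa$ on $L^2(\mu)$ is thus an average of unitary conjugates of the operator with kernel $\kappa(Lx,Lx')$. These two operators have the same non-zero eigenvalues as $\Sigma_\mu$ and $\Sigma_{\operatorname{law}Y}$, respectively. Both have trace one, and the sum of the $n$ largest eigenvalues is a convex function of the operator. The claim follows.

(ii) By (i) and translation invariance, it suffices to consider the law of $Y$, with $\mathbb EY=0$. Write $H_j=h(Y_j\mid Y_1,\dots,Y_{j-1})$ for the conditional differential entropies. Order monomials lexicographically, with the last coordinate most significant. We first show that a polynomial $p=y^\alpha+(\text{lower terms})$ satisfies
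$$\mathbb E\log|p(Y)|\ge\sum_j\alpha_j(H_j-3). \tag{11}$$

If a real random variable $Z$ has density at most $m$, then $\mathbb E\log|Z-\zeta|\ge-\log(2m)-1$ for every $\zeta\in\mathbb C$. The extreme case is a uniform density centred at a real $\zeta$. When $Z$ is log-concave, (G3) turns this into
$$\mathbb E\log|Z-\zeta|\ge h(Z)-3 .$$

As a polynomial in $y_\ell$, $p$ has degree $\alpha_\ell$. Its leading coefficient is a polynomial $p'$ in the earlier variables, with leading monomial $\prod_{j<\ell}y_j^{\alpha_j}$. Condition on the earlier variables, factor $p$ over $\mathbb C$, and apply the preceding bound to each root. This gives
$$\mathbb E\log|p|\ge\mathbb E\log|p'|+\alpha_\ell(H_\ell-3),$$
and (11) follows by induction.

Apply (G1) to the first $l$ coordinates of $Y$. It gives $\sum_{j\le l}(H_j-\log\varrho_j+C)\ge0$ for every $l$. Since $\bar\alpha$ is non-negative and non-increasing, summation by parts yields
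$$\sum_j\bar\alpha_jH_j\ge\sum_j\bar\alpha_j(\log\varrho_j-C). \tag{12}$$

Let $N=|\Lambda|$, and let $G$ be the Gram matrix of $(\psi_\alpha)_{\alpha\in\Lambda}$ in $L^2(\operatorname{law}Y)$. Gram–Schmidt gives
$$\det G=\prod_{\alpha\in\Lambda}\frac1{\alpha!}\,\mathbb E\big[e^{-|Y|^2}p_\alpha(Y)^2\big],\qquad p_\alpha=y^\alpha+(\text{lower terms}).$$
By Jensen's inequality, (11) and (12), we have $\det G\ge e^{-N\Theta}$, where
$$\Theta=\sum_j\varrho_j^2+2\sum_j\bar\alpha_j\big(C+\log(1/\varrho_j)\big)+\max_{\alpha\in\Lambda}\log\alpha! .$$

The matrix $G$ is a compression of $\Sigma_{\operatorname{law}Y}$, whose eigenvalues are at most one. Hence $\det G\le\lambda_{n+1}^{N-n}$. Since $N\ge2n$, we conclude that $\eta_n\ge\lambda_{n+1}\ge e^{-2\Theta}$. ∎

### A.2 Proof of Lemma 10

We may assume $\delta n\le1$. Put
$$\Phi(x)=e^{|x|^2/2}\varphi(x)=\sum_\beta x^\beta\psi_\beta/\sqrt{\beta!}.$$
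Since $\Lambda$ is downward closed, the span of the design features contains the tensor divided difference of $\Phi$ of each order $\alpha\in\Lambda$.

By the Hermite–Genocchi formula, this difference is an average of $\partial^\alpha\Phi/\alpha!$ over points within distance $\delta n$ of the origin. At the origin, $\partial^\alpha\Phi/\alpha!=\psi_\alpha/\sqrt{\alpha!}$. We have $|\alpha|<n$, and Cauchy's estimates bound all derivatives of $\Phi$ of order at most $n$ by $2^{\operatorname{poly}(n,d)}$ on the unit ball.

The span therefore contains $n$ vectors within $\delta2^{\operatorname{poly}(n,d)}$ of the orthonormal system $(\psi_\alpha)_{\alpha\in\Lambda}$. Both spans have dimension $n$, so the orthogonal projections onto them differ by at most $\delta2^{\operatorname{poly}(n,d)}$ in norm. The squared distance from the unit vector $\varphi(x)$ to the second span is $\sum_{\alpha\notin\Lambda}\psi_\alpha(x)^2$, which proves the lemma. ∎
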